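# Computing a Common Fixed Point of Paracontractions When the Agents' Norms Differ

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $m>1$ agents holds a paracontraction, and the maps have a common fixed point. Existing distributed algorithms for finding such a point assume that one norm serves for all of the maps. It is shown that no efficient algorithm can dispense with this assumption, apart from a Euclidean exception. The result covers the standard $p$-norms on $\mathbb R^n$, $1<p<\infty$, and all mixed norms built from $n$ copies of a smooth, positively curved norm. If the agents' norms are proportional, or are all Euclidean, residual $\varepsilon$ can be reached with $O(n^2\log(n/\varepsilon))$ evaluations of each map, over any sequence of strongly connected neighbor graphs. In every other case, for $n\ge7$ and small $\varepsilon$, every algorithm needs $(2^n/\varepsilon)^c$ evaluations, even if it is centralized and randomized. If one agent holds a known linear equation and another holds a $q$-norm paracontraction with $q>2$, the cost is $\varepsilon^{-\Theta(n)}$, as for exhaustive search.

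## 1. Introduction

Consider $m>1$ agents that wish to solve the equations $M_i(x)=x$, $i\in\mathbf m=\{1,\dots,m\}$, where agent $i$ can evaluate $M_i$ and no other map. At time $t$, agent $i$ hears from a set $\mathcal N_i(t)$ of neighbors, itself included. These sets define a directed graph $\mathbb N(t)$. A continuous map $M$ is a *paracontraction* with respect to a norm $\|\cdot\|$ if
$$\|M(x)-y\|<\|x-y\|\quad\text{whenever } M(y)=y \text{ and } M(x)\ne x .$$

Motivated by the linear equation solver of Mou, Liu and Morse (2015), Fullmer, Wang and Morse (2016) studied the iteration
$$x_i(t+1)=M_i\Big(\frac1{|\mathcal N_i(t)|}\sum_{j\in\mathcal N_i(t)}x_j(t)\Big).\tag{1}$$
They proved that it finds a common fixed point, when one exists, if the graphs are strongly connected and all the maps are paracontractions in one $p$-norm, $1<p<\infty$. Fullmer and Morse (2018) weakened the connectivity assumption. Proskurnikov, Calafiore and Cao (2020) allowed an arbitrary common norm. The model for these results is the following theorem of Elsner, Koltracht and Neumann (1992).

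**Theorem 1.** *Suppose finitely many paracontractions with respect to one norm on $\mathbb R^n$ have a common fixed point. If they are applied in any order, each infinitely often, the iterates converge to a common fixed point.*

A common norm is a global hypothesis on data that are otherwise private, and it is a real restriction. For example, orthogonal projection onto the solutions of a linear equation is a paracontraction in the 2-norm, but usually not in the 4-norm.

Theorem 1 fails for any two norms $\|\cdot\|_{(1)},\|\cdot\|_{(2)}$ that are not proportional. Choose $a,b$ and $\lambda>1$ with $\lambda\|b\|_{(1)}<\|a\|_{(1)}$ and $\lambda\|a\|_{(2)}<\|b\|_{(2)}$. There are rank-one contractions in the respective norms with $a\mapsto\lambda b$ and $b\mapsto\lambda a$, and alternating them diverges. This only defeats one method, since linear algebra solves such an example at once. The question addressed here is whether *some* efficient method can do without a common norm.

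Results for a single contraction or nonexpansive map give reason for optimism.

1. In the 2-norm, an ellipsoid method takes polynomial time (Sikorski, Tsay and Woźniakowski, 1993).
2. A number of evaluations polynomial in $n$ and $\log(1/\varepsilon)$ suffices in the maximum norm (Chen, Li and Yannakakis, 2024) and in every $p$-norm (Haslebacher, Lill, Schnider and Weber, 2025).
3. Polynomial time is now known for even $p$ (Daskalakis, Farina and Zhang, 2026) and for every fixed finite $p$, even if $p$ is not given exactly (arXiv:2612.20066).

The classical exponential lower bounds concern general Lipschitz maps (Hirsch, Papadimitriou and Vavasis, 1989).

We show that two paracontractions with different norms already bring back exponential complexity, both in the dimension and in the number of digits. Within a broad class of norms, we determine exactly when this happens. The lower bounds are, to our knowledge, new. The complementary upper bound adapts the centerpoint method of the papers in item 2. Hiding a solution by concentration of measure is a standard device in oracle complexity (Nemirovski and Yudin, 1983). The fact that loss functions with the same generalized means have linearly related gradients is known in statistics as Osband's principle (see Fissler and Ziegel, 2016).

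## 2. The Problem

Fix $k\ge1$. From now on, $x\in\mathbb R^{kn}$ is a stack of $n$ blocks $x_1,\dots,x_n\in\mathbb R^k$. Agent $i$ has a norm $N_i$ on $\mathbb R^k$ and an exponent $1<p_i<\infty$. These define its *mixed norm*
$$\|x\|_{(i)}=\Big(\sum_{j=1}^n\phi_i(x_j)\Big)^{1/p_i},\qquad \phi_i=N_i^{p_i}.$$
We assume that, away from the origin, $\phi_i$ is $C^4$ and has a positive definite Hessian. This is automatic for $k=1$, which gives the standard $p_i$-norms.

The norms of agents $i$ and $l$ are *compatible* if $\phi_i$ and $\phi_l$ are proportional or are both quadratic forms. Thus two standard $p$-norms are compatible only when their exponents agree.

An *instance* is a family $M_1,\dots,M_m$ in which $M_i$ is a paracontraction with respect to $\|\cdot\|_{(i)}$, and which has a common fixed point in the cube $[-1,1]^{kn}$. An *$\varepsilon$-solution* is a point $x$ with
$$\|M_i(x)-x\|_{(i)}\le\varepsilon,\qquad i\in\mathbf m .$$

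A *query* at $x$ returns the exact values $M_1(x),\dots,M_m(x)$. Let $Q(n,\varepsilon)$ be the least number of queries with which some algorithm outputs an $\varepsilon$-solution with probability at least $1/2$ on every instance. The algorithm knows the norms, may be randomized, and has unlimited computing power. A lower bound on $Q$ therefore bounds the total number of evaluations made by any distributed algorithm, whatever its graphs, memory and messages.

Positive constants $c,C,\varepsilon_0$, and those implicit in $O(\cdot)$, depend only on the functions $\phi_i$. They may change from line to line. The main result is the following dichotomy.

**Theorem 2.**

1. *If every two of the norms are compatible, then*
$$Q(n,\varepsilon)\le Cn^2\log(2n/\varepsilon),\qquad 0<\varepsilon\le1 .$$
*The bound is attained by a deterministic distributed algorithm on any sequence of strongly connected graphs. It uses $m-1$ communication steps per query and at most one vector in $\mathbb R^{kn}$ per message.*

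2. *If the norms of two agents, say 1 and 2, are not compatible, then*
$$Q(n,\varepsilon)\ge(2^n/\varepsilon)^c,\qquad n\ge7,\quad 0<\varepsilon\le\varepsilon_0 .$$
*This remains true under the promise that the common fixed point $y$ is unique and that every $\varepsilon$-solution lies within $2\varepsilon$ of $y$ in both of these norms.*

The promise shows that the difficulty persists when a small residual certifies a small error. The next theorem shows that a single agent holding a linear equation can push the cost up to that of a grid search, apart from the constant in the exponent.

**Theorem 3.** *Let $m=2$. Let agent 1 use the standard 2-norm and agent 2 the standard $q$-norm on $\mathbb R^n$, where $q>2$. Then*
$$\varepsilon^{-cn}\le Q(n,\varepsilon)\le\varepsilon^{-2n},\qquad n\ge11,\quad 0<\varepsilon\le\varepsilon_0n^{-2}.$$
*The lower bound holds even when $M_1$ is the orthogonal projection onto a subspace known in advance.*

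Both theorems are proved in the next section.

## 3. Analysis

Write $|\cdot|$ for the Euclidean norm and a prime for transposition. "The cube" means $[-1,1]^D$ in the dimension at hand. Put
$$\Gamma_i=\nabla\phi_i,\qquad H_i=\nabla^2\phi_i,\qquad \Phi_i(x)=\|x\|_{(i)}^{p_i}.$$
The map $\Gamma_i$ is odd and positively homogeneous of degree $p_i-1$. The eigenvalues of $H_i(a)$ lie between $c|a|^{p_i-2}$ and $C|a|^{p_i-2}$. Fix $r\ge2$ with $1+1/r\le p_i\le r$ for all $i$. Integration along segments gives, for $R\ge1$ and $|a|,|b|\le R$,
$$(\Gamma_i(a)-\Gamma_i(b))'(a-b)\ge cR^{-r}|a-b|^r,\qquad |\Gamma_i(a)-\Gamma_i(b)|\le CR^r|a-b|^{1/r}.\tag{2}$$
We also use the following consequence of convexity of $s\mapsto s^{p_i}$:
$$\Phi_i(x)-\Phi_i(z)\ge\Delta>0\quad\Longrightarrow\quad\|x\|_{(i)}-\|z\|_{(i)}\ge\frac{\Delta}{p_i\|x\|_{(i)}^{p_i-1}}.\tag{3}$$

The lower bounds come from maps that move toward a random point without depending on it. A *$(\delta,\beta)$-screen on $n$ blocks* consists of a probability measure $\nu$ on the cube and continuous maps $T_1,T_2:\mathbb R^{kn}\to\mathbb R^{kn}$ with the following property. For each fixed $x$, the gains
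$$G_i(x,y)=\|x-y\|_{(i)}-\|T_i(x)-y\|_{(i)}$$
satisfy
$$\min\{G_1,G_2\}\ge0,\qquad\max\{G_1,G_2\}\ge\delta\tag{4}$$
with probability at least $1-\beta$ when $y$ is drawn from $\nu$. The technical core of the paper is the construction of three screens.

**Theorem 4.** *Suppose norms 1 and 2 are not compatible.*

1. *For every $n$ there is a $(c,2e^{-cn})$-screen on $n$ blocks.*
2. *For every sufficiently small $\beta$ there is a $(\beta^C,C\beta)$-screen on six blocks.*
3. *For the norms of Theorem 3, every sufficiently small $\beta$ and every $L\ge1$, there is a $(\beta^C/L,\beta^{L/4})$-screen on $\mathbb R^{10L}$. Its map $T_1$ is an orthogonal projection that fixes the support of $\nu$.*

We postpone the proof and first deduce Theorems 2 and 3. Two lemmas are needed.

**Lemma 5.** *Suppose there is a $(\delta,\beta)$-screen on fewer than $n$ blocks, and let $\varepsilon\le\delta/2$. Then $Q(n,\varepsilon)\ge1/(4\beta)-1$, even under the promise in Theorem 2. For a screen as in Assertion 3 of Theorem 4, the same bound holds with $M_1$ a fixed orthogonal projection.*

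**Proof of Lemma 5.** Write $x=(\hat x,\xi,\check x)$. Here $\hat x$ consists of the blocks of the screen, $\xi$ is one further block, and $\check x$ consists of any remaining blocks. Let $e$ be a coordinate vector of $\mathbb R^k$. Draw $\hat y$ from $\nu$ and, independently, $\omega$ uniformly from $[-1,1]$. Put $y=(\hat y,\omega e,0)$ and $\zeta=4^{-1/\beta}/8$.

For $i=1,2$ define the following continuous functions.

- $R_i(x)$ is the vector $T_i(\hat x)-\hat y$, scaled down to norm $\|\hat x-\hat y\|_{(i)}$ if its $i$th norm is larger than this.
- $\pi_i(\xi)$ is the minimizer of the strictly convex function $s\mapsto\phi_i(\xi-se)$.
- $\sigma_i(x)$ is the point of $[-\zeta,\zeta]$ nearest to $\omega-\pi_i(\xi)$.
- $\lambda(x)=\min\{1,\ \delta^{-1}\max\{0,G_1(\hat x,\hat y),G_2(\hat x,\hat y)\}\}$.

Set
$$M_i(x)=y+\lambda(x)\frac{|\sigma_i(x)|}{\zeta}\Big(R_i(x),\ \xi-(\omega-\sigma_i(x))e,\ \check x\Big),\qquad i=1,2 .$$
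All other agents receive the identity map.

If $\sigma_i(x)=0$, then $M_i(x)=y$. This includes the case $x=y$. Otherwise $\omega-\sigma_i(x)$ lies between $\pi_i(\xi)$ and $\omega$ and differs from $\omega$. The middle block is then strictly shorter than $\xi-\omega e$ in the norm $N_i$. Hence $\|M_i(x)-y\|_{(i)}<\|x-y\|_{(i)}$ for all $x\ne y$. So $M_i$ is a paracontraction whose only fixed point is $y$.

If $\lambda(x)>1/2$, one of the two maps reduces the distance from $\hat x$ to $\hat y$ by more than $\delta/2$, and $x$ is not an $\varepsilon$-solution. At an $\varepsilon$-solution, therefore, $\lambda(x)\le1/2$, and both maps reduce the distance to $y$ by at least half. This gives $\|x-y\|_{(i)}\le2\varepsilon$ for $i=1,2$, so the promise holds.

Call $x$ *quiet* if (4) holds at $(\hat x,\hat y)$ and $|\omega-\pi_i(\xi)|\ge\zeta$ for $i=1,2$. A quiet point has $\lambda(x)=1$, so it is not an $\varepsilon$-solution. At such a point
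$$M_i(x)=\big(T_i(\hat x),\ \xi\pm\zeta e,\ \check x\big),\tag{5}$$
with the plus sign exactly when $\omega>\pi_i(\xi)$.

Consider an algorithm that makes $K$ queries, where $K+1\le1/(4\beta)$. Fix its random choices and count its output as one more query. Simulate it with all answers given by (5).

Each answer depends on $y$ only through two signs. Over all possible simulated runs there are therefore at most $4^{K+1}$ thresholds $\pi_i(\xi)$, and this set does not depend on $y$. The probability that $\omega$ is within $\zeta$ of one of them is at most $4^{K+1}\zeta\le1/8$. Given $\omega$, the simulated queries do not depend on $\hat y$. So (4) fails at one of them with probability at most $(K+1)\beta\le1/4$.

With probability at least $5/8$, all simulated queries are quiet. The true run then coincides with the simulation and fails. Averaging over the algorithm's random choices gives an instance on which it succeeds with probability at most $3/8$.

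For the last statement, replace $M_1$ by $x\mapsto(T_1(\hat x),\xi,\check x)$. This projection fixes $y$ and does not depend on it. By (4), quiet points are still not $\varepsilon$-solutions, so the same argument applies. ∎

The next lemma is a version of the centerpoint theorem of Haslebacher et al. (2025).

**Lemma 6.** *Let $Y$ be a nonempty finite subset of the cube in $\mathbb R^D$, $D=kn$. Let $\rho$ be the maximum of $\|\cdot\|_{(1)}$ on the cube. There is a point $x$ with $\|x\|_{(1)}\le3\rho$ such that, for every $v$, at least $|Y|/(D+1)$ points $z\in Y$ satisfy $v'\nabla\Phi_1(z-x)\le0$.*

**Proof of Lemma 6.** Suppose not. Then the ball of radius $3\rho$ is covered by open sets with the following property. On each of them, one vector $v$ satisfies $v'\nabla\Phi_1(z-x)>0$ for a fixed set of more than $D|Y|/(D+1)$ points $z$.

Combine these vectors using the barycentric coordinates of a sufficiently fine triangulation. This gives a continuous field $V$ in which at most $D+1$ vectors are used at any point. Their $D+1$ subsets of $Y$ must intersect. So for each $x$ in the ball, some $z\in Y$ has $V(x)'\nabla\Phi_1(z-x)>0$. In particular $V(x)\ne0$.

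By Brouwer's theorem, some $x$ equals $3\rho V(x)/\|V(x)\|_{(1)}$. For the corresponding $z$, convexity gives
$$\Phi_1(z)\ge\Phi_1(z-x)+x'\nabla\Phi_1(z-x)>(2\rho)^{p_1},$$
which is impossible. ∎

**Proof of Theorem 2.** Suppose first that the norms are compatible. Then $\Gamma_i=A_i\Gamma_1$ for constant matrices $A_i$. Start with a grid $Y$ of mesh $h$ in the cube, and repeatedly query the point $x$ given by Lemma 6. Stop if $x$ is an $\varepsilon$-solution. Otherwise choose $i$ for which $v=M_i(x)-x$ has $\|v\|_{(i)}>\varepsilon$, and delete every $z\in Y$ with
$$v'\nabla\Phi_i(z-x)\le0 .$$
The left side equals $\tilde v'\nabla\Phi_1(z-x)$, where $\tilde v_j=A_i'v_j$. So at least a fraction $1/(D+1)$ of $Y$ is deleted.

Let $y$ be a common fixed point in the cube. All blocks of $x$ and $v$ have size $O(n)$, because $\|v\|_{(i)}\le2\|x-y\|_{(i)}$. Some block of $v$ has size at least $c\varepsilon/n$. From $\Phi_i(y-x-v)\le\Phi_i(y-x)$ and (2),
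$$v'\nabla\Phi_i(y-x)\ge\int_0^1v'\big[\nabla\Phi_i(y-x)-\nabla\Phi_i(y-x-sv)\big]ds\ge c(\varepsilon/n^2)^r .$$
Take $h=(\varepsilon/2n)^C$ with $C$ large. By the second inequality in (2), the grid point nearest to $y$ is never deleted. The number of queries is thus at most $1+(D+1)\log|Y|=O(n^2\log(2n/\varepsilon))$, where $Y$ is the initial grid.

On a network, all agents keep the same set $Y$ and select $x$ by the same rule. Each agent whose residual exceeds $\varepsilon$ offers its vector $\tilde v$. Every agent forwards the lexicographically largest vector it has seen. By strong connectivity, the largest offer reaches a new agent at each step until all have it. After $m-1$ steps the agents either make the same deletion or know that there was no offer. This proves Assertion 1.

For Assertion 2, apply Lemma 5 to the first screen of Theorem 4, on $n-1$ blocks. Apply it also to the second screen, with $\beta^C=2\varepsilon$. For $n\ge7$ and small $\varepsilon$ this gives
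$$Q(n,\varepsilon)+1\ge c\max\{e^{cn},\varepsilon^{-c}\}.$$
A maximum is at least the geometric mean, so the assertion follows after decreasing $c$ and $\varepsilon_0$. ∎

**Proof of Theorem 3.** Use the third screen of Theorem 4 with $L=\lfloor(n-1)/10\rfloor\ge n/20$ and $\beta^C=\sqrt\varepsilon$. Then $\beta^C/L\ge2\varepsilon$, and Lemma 5 gives the lower bound.

For the upper bound, note that $\|M_i(x)-x\|_{(i)}\le2n\|x-y\|_\infty$ for any common fixed point $y$. A grid of $\lceil2n/\varepsilon\rceil^n\le\varepsilon^{-2n}$ points therefore contains an $\varepsilon$-solution. ∎

It remains to construct the screens. We first express incompatibility in analytic terms. For $u\ne0$ define the symmetric bilinear map
$$B_i^u(a,b)=H_i(u)^{-1}D^2\Gamma_i(u)(a,b).$$
When $k=1$, it equals $(p_i-2)ab/u$.

**Lemma 7.** *Suppose norms 1 and 2 are not compatible.*

1. *There is no matrix $A$ with $\Gamma_2=A\Gamma_1$.*
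2. *There are vectors $u\ne0$ and $e$ with $B_1^u(e,e)\ne B_2^u(e,e)$.*

**Proof of Lemma 7.** Suppose $\Gamma_2=A\Gamma_1$. Homogeneity gives $p_1=p_2=p$. Symmetry of the Hessians gives
$$H_2(u)=AH_1(u)=H_1(u)A',\qquad u\ne0 .$$
Thus $A'=H_1(u)^{-1}H_2(u)$ is diagonalizable with positive eigenvalues, and its eigenspaces are orthogonal with respect to every $H_1(u)$. If it has only one eigenvalue, $\phi_1$ and $\phi_2$ are proportional.

Otherwise write $\mathbb R^k=E\oplus F$, where $E$ is one eigenspace and $F$ is the sum of the others. The mixed second derivatives of $\phi_1$ vanish, so for nonzero $a\in E$ and $b\in F$,
$$\phi_1(sa+b)=|s|^p\phi_1(a)+\phi_1(b).$$
The left side has a finite, positive second derivative at $s=0$. This forces $p=2$ and $\phi_1(a)=\frac12a'H_1(b)a$. So $\phi_1$ is quadratic on $E$, and likewise on $F$. Hence $\phi_1$ and $\phi_2$ are quadratic forms. In both cases the norms are compatible, which proves Assertion 1.

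If Assertion 2 fails, then $B_1^u=B_2^u$ for all $u\ne0$. The derivative of $A(u)=H_2(u)H_1(u)^{-1}$ in any direction $e$ is
$$H_2(u)\big[B_2^u(e,\cdot)-B_1^u(e,\cdot)\big]H_1(u)^{-1}=0 .$$
So $A(u)$ is locally constant. It is also even, hence constant on $\mathbb R^k\setminus\{0\}$. Homogeneity gives $p_1=p_2$. Euler's identity $H_i(u)u=(p_i-1)\Gamma_i(u)$ then gives $\Gamma_2=A\Gamma_1$, contrary to Assertion 1. ∎

The following lemma is the main geometric step. It produces a curve such that, from any point of space, one of the two agents can move closer to almost all of the curve.

**Lemma 8.** *Suppose norms 1 and 2 are not compatible, and let $\beta$ be sufficiently small. There is a curve $y(t)$, $t\in[-1,1]$, in the cube of $\mathbb R^{6k}$ with the following property. For every $x$ there are $i\in\{1,2\}$, a vector $v$, and a set $S\subset[-1,1]$ whose complement has length at most $C\beta$, such that*
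$$\|x+v-y(t)\|_{(i)}\le\|x-y(t)\|_{(i)}-\beta^C,\qquad t\in S.$$

**Proof of Lemma 8.** Take $u$ and $e$ from Lemma 7. Since $B_i^u$ is homogeneous of degree $-1$ in $u$, we may assume $\|u\|_\infty=1/2$. Put
$$b_i=B_i^u(e,e),\qquad\eta=\beta^{2r^2},\qquad\gamma=\eta^{4r}.$$
Index the six blocks by the polynomials
$$a\in\mathcal A=\{0,\ t^2,\ t^3,\ t^4,\ 2t^2,\ t^2+t^3\},$$
and define
$$y_a(t)=tu+\eta\,a(t)\,e .$$
If $\|x\|_{(1)}$ exceeds a suitable constant, the choice $i=1$, $v=-x$ works for all $t$. So assume $x=O(1)$.

Put $\tau=u'x_0/|u|^2$, $s=t-\tau$ and $\xi_a=x_a-\tau u$. Define a linear functional $\Lambda$ on polynomials of degree at most four by
$$\Lambda(1)=1,\qquad\Lambda(t)=\tau,\qquad\Lambda(t^j)=\frac{e'\xi_{t^j}}{\eta|e|^2}\quad(j=2,3,4).$$
Choose a polynomial $w$ of degree at most two, with largest coefficient of modulus one, such that
$$\Lambda(w)=\Lambda(tw)=0.$$
This is possible because there are two equations in three unknowns. Let
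$$S=\{t\in[-1,1]:\ |s|\ge\beta,\ |w(t)|\ge\beta^2\}.$$
If $|w|<\beta^2$ on a set of length $\ell$, that set contains three points at mutual distance at least $\ell/3$. Lagrange interpolation then gives $1\le C\beta^2/\ell^2$. So the complement of $S$ has length $O(\beta)$.

We claim that for some $i$, the convex hull of $\{\nabla\Phi_i(y(t)-x):t\in S\}$ has distance at least $\gamma$ from the origin. Given the claim, some unit vector has inner product at least $\gamma$ with all these gradients. By (2), a step of length $c\gamma^r$ in that direction decreases $\Phi_i(y(t)-x)$ by at least $c\gamma^{r+1}$ for every $t\in S$. The lemma then follows from (3).

Suppose the claim is false. Then there are probability measures $\mu_1,\mu_2$ on $S$ with
$$\Big|\int\Gamma_i(y_a(t)-x_a)\,d\mu_i\Big|\le\gamma,\qquad a\in\mathcal A,\ i=1,2.\tag{6}$$
We compute $x$ from each of these measures and compare the results.

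First we locate $x$ roughly. Let $F_i(\xi)=\int\Gamma_i(tu-\xi)\,d\mu_i$. It vanishes at $\tau_iu$, where $\tau_i\in[-1,1]$ minimizes $\int|t-\tau_i|^{p_i}d\mu_i$. By (2), $|\xi-\tau_iu|\le C|F_i(\xi)|^{1/r}$ for bounded $\xi$. By (6) and (2), $|F_i(x_0)|\le\gamma$ and $|F_i(x_a)|=O(\eta^{1/r})$. Consequently
$$\tau=\tau_i+O(\eta^4),\qquad\xi_0=O(\eta^4),\qquad\xi_a=O(\beta^2).\tag{7}$$

Now write $y_a(t)-x_a=su+\rho_a$, where $\rho_a=\eta a(t)e-\xi_a$. On $S$ we have $\rho_a/s=O(\beta)$. Homogeneity, Euler's identity and Taylor's formula at $u$ give
$$H_i(u)^{-1}\Gamma_i(su+\rho_a)=|s|^{p_i-2}\Big[\frac{su}{p_i-1}+\rho_a+\frac{B_i^u(\rho_a,\rho_a)}{2s}+O\big(|\rho_a|^3/\beta^2\big)\Big].$$
Let $\mathbf E_i$ denote expectation under the probability measure proportional to $|s|^{p_i-2}\mu_i$. Its normalizing constant is at least $c\beta^r$, so (6) yields
$$\frac{\mathbf E_is}{p_i-1}u+\mathbf E_i\rho_a+\mathbf E_i\frac{B_i^u(\rho_a,\rho_a)}{2s}=O\big(\eta^3+\beta^{-2}\max_S|\rho_a|^3\big).\tag{8}$$

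For $a=0$, (7) and (8) give $\mathbf E_is=O(\eta^3)$. For general $a$ they then give $|\xi_a|\le C\eta+C\beta|\xi_a|$, so $\xi_a=O(\eta)$. Another use of (8) gives
$$\xi_a=\eta(\mathbf E_ia)e+O(\eta^2/\beta).$$
In particular, every polynomial $f$ of degree at most four with bounded coefficients satisfies
$$\mathbf E_if=\Lambda(f)+O(\eta/\beta).\tag{9}$$

Define the symmetric bilinear form
$$K_i(f,g)=\mathbf E_i\big[(f-\mathbf E_if)(g-\mathbf E_ig)/s\big].$$
Substituting $\rho_a=\eta(a-\mathbf E_ia)e+O(\eta^2/\beta)$ into the quadratic term of (8), we obtain
$$\xi_a=\eta(\mathbf E_ia)e+\tfrac12\eta^2K_i(a,a)\,b_i+O(\eta^3/\beta^2).$$
For $(f,g)=(t^2,t^2)$ and $(f,g)=(t^2,t^3)$, the polynomials $f$, $g$ and $f+g$ all belong to $\mathcal A$. Hence
$$\xi_{f+g}-\xi_f-\xi_g=\eta^2K_i(f,g)\,b_i+O(\eta^3/\beta^2).$$
The left side does not depend on $i$. Therefore
$$K_1(f,g)\,b_1-K_2(f,g)\,b_2=O(\eta/\beta^2).\tag{10}$$

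Also $K_i(1,g)=0$, and
$$K_i(t,g)=-(\mathbf E_is)\,\mathbf E_i[(g-\mathbf E_ig)/s]=O(\eta^3/\beta).$$
By symmetry and bilinearity, (10) thus holds whenever $\deg f\le2$, $\deg g\le3$, and the coefficients are bounded.

Take $f=w$ and $g=sw$. By (9) and the choice of $w$, both $\mathbf E_iw$ and $\mathbf E_i(sw)$ are $O(\eta/\beta)$. So
$$K_i(w,sw)=\mathbf E_iw^2+O(\eta/\beta^2)=\Lambda(w^2)+O(\eta/\beta^2).$$
Now (10) says that $\Lambda(w^2)(b_1-b_2)=O(\eta/\beta^2)$. Since $b_1\ne b_2$ and $\eta\le\beta^8$, (9) gives $\mathbf E_1w^2=O(\beta^6)$. But $w^2\ge\beta^4$ on $S$. This contradiction proves the claim. ∎

To multiply small probabilities across many groups of coordinates, we also need to limit the loss at exceptional points. The last lemma does this for the norms of Theorem 3.

**Lemma 9.** *Let $q>2$ and $g(s)=s|s|^{q-2}$, and let $\beta$ be sufficiently small. There are a subspace $\mathcal V\subset\mathbb R^{10}$, a probability measure $\nu$ on the part of $\mathcal V$ in the cube, and a number $\gamma\in[\beta^C,1]$ with the following property. For each $x\in\mathcal V\cap[-2,2]^{10}$ there is a vector $v=O(1)$ such that*
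$$\psi(y)=\sum_jv_j\,g(y_j-x_j)$$
*is at least $-\gamma$ on the support of $\nu$, and is at least $7\gamma$ with probability at least $1-4\beta$.*

**Proof of Lemma 9.** Put $\alpha=\min\{1,q-2\}$ and $\eta=\beta^{(q+1)/\alpha}$. Let $E$ map $z\in\mathbb R^4$ to the vector with the ten coordinates
$$z_b,\qquad z_b+\eta z_a\qquad(b=1,2;\ a=1,\dots,4).$$
Let $\mathcal V$ be its image. Let $\nu$ be the law of $E(t_1,t_2,t_1^2,t_2^2)$, with $(t_1,t_2)$ uniform on $[-\frac12,\frac12]^2$.

For $x=Ez$, put $d=(t_1,t_2,t_1^2,t_2^2)-z$. Any combination, with bounded coefficients, of the differences
$$\Delta_{ba}=g(d_b+\eta d_a)-g(d_b)$$
is a permitted function $\psi$.

Suppose $|z_a|>1$ for $a=3$ or $a=4$. Then $d_a$ has constant sign and modulus at least $3/4$. So one of $\pm\Delta_{1a}$ is at least $c\eta^{q-1}$ on the whole support.

Otherwise $z$ is bounded, and Hölder continuity of the derivative of $g$ gives, uniformly,
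$$\Delta_{ba}=(q-1)\eta\big(|d_b|^{q-2}d_a+O(\eta^\alpha)\big).\tag{11}$$
For $b=1,2$ put $\sigma_b=z_{b+2}-z_b^2$ and
$$\ell_b=d_{b+2}-2z_bd_b=d_b^2-\sigma_b.$$
The first expression shows that $\ell_b$ is a linear form in $d$. By symmetry, assume $\sigma_2\le\sigma_1$. Let $\lambda=0$ if $\sigma_2\le0$, and let $\lambda=\sqrt{\sigma_2/\sigma_1}$ otherwise. Set
$$\psi_0=\big(|d_2|^{q-2}-|\lambda d_1|^{q-2}\big)\big(\ell_2-\lambda^2\ell_1\big).$$
If $\lambda=0$, then $\psi_0\ge|d_2|^q$. If $\lambda>0$, the second factor equals $d_2^2-\lambda^2d_1^2$. In both cases
$$\psi_0\ge\alpha\,\big||d_2|-\lambda|d_1|\big|^q,$$
by homogeneity and the inequality $(1-\theta^{q-2})(1-\theta^2)\ge\alpha(1-\theta)^q$ on $[0,1]$.

Thus $\psi_0\ge0$ everywhere. For fixed $t_1$, we have $\psi_0\ge\alpha\beta^q$ unless $t_2$ lies in one of two intervals of length $2\beta$. By (11), there is a permitted $\psi$ equal to $\eta(\psi_0+O(\beta^{q+1}))$. For small $\beta$, it has the required properties with $C\eta\beta^{q+1}$ in place of $\gamma$.

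Scaling $v$ down where necessary gives one value $\gamma\ge\beta^C$ for both cases. ∎

**Proof of Theorem 4.** We treat the three assertions in turn.

*Assertion 1.* By Lemma 7, the assignment $\Gamma_1(z)\mapsto\Gamma_2(z)$ does not extend to a linear map. So there are finitely many points $z_l$ and numbers $\lambda_l$ with
$$\sum_l\lambda_l\Gamma_1(z_l)=0\ne\sum_l\lambda_l\Gamma_2(z_l).$$
By oddness and homogeneity, we may assume that the $\lambda_l$ are probabilities and that the $z_l$ lie in the cube. Let $z$ equal $z_l$ with probability $\lambda_l$. The strictly convex functions $\xi\mapsto\mathbf E\phi_i(\xi-z)$ then have different minimizers $a_1=0$ and $a_2\ne0$.

Put $Z_i(\xi,z)=\phi_i(\xi-z)-\phi_i(a_i-z)$. The set of $\xi$ for which $Z_i(\xi,z_l)\le1$ for some $l$ is compact. Choose $K\ge1$ so that every $Z_i(\cdot,z_l)$ is at most $K$ on that set and at least $-K$ everywhere. The function
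$$f_i(\xi)=\mathbf E\min\{Z_i(\xi,z),K\}$$
is continuous and nonnegative. It vanishes only at $a_i$ and is at least 1 outside a compact set. Hence $f_1+f_2\ge2\kappa$ for some $\kappa>0$.

Let $\nu$ be the law of $n$ independent copies of $z$. Let $\bar a_i$ be the stack of $n$ copies of $a_i$, and put $\bar f_i(x)=n^{-1}\sum_jf_i(x_j)$. Choose a continuous $\theta:\mathbb R\to[0,1]$ that equals 0 up to $\kappa/2$ and 1 from $\kappa$ on. Define
$$T_i(x)=x+\theta(\bar f_i(x))(\bar a_i-x).$$

If $\bar f_i(x)\le\kappa/2$, then $G_i=0$. Otherwise, Hoeffding's inequality for the truncated variables shows that, with probability at least $1-e^{-cn}$,
$$\Phi_i(x-y)\ge\Phi_i(\bar a_i-y)+\kappa n/4 .$$
Since $\Phi_i(\bar a_i-y)\le Cn$, this implies $\|x-y\|_{(i)}-\|\bar a_i-y\|_{(i)}\ge cn^{1/p_i}$. Convexity gives $G_i\ge c\,\theta(\bar f_i(x))$. For each $x$, at least one of $\bar f_1(x),\bar f_2(x)$ is at least $\kappa$. So (4) holds with $\delta=c$ and probability at least $1-2e^{-cn}$.

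*Assertion 2.* For a cubic grid of mesh $h$ in $\mathbb R^D$, let $\chi_z$ be the multilinear interpolation weight of the grid point $z$. These weights are continuous, are nonnegative and sum to one. At any $x$, at most $2^D$ of them are positive, and the corresponding grid points satisfy $\|z-x\|_\infty\le h$.

Let $\nu$ be the law of $y(t)$ from Lemma 8, with $t$ uniform. Let $\delta=\beta^C$ be the gain in that lemma. Take $h=c\delta$, and let $(i_z,v_z,S_z)$ be supplied by the lemma at each grid point $z$. Define
$$T_i(x)=x+\sum_{z:\,i_z=i}\chi_z(x)v_z .$$
If $\chi_z(x)>0$ and $t\in S_z$, the step $v_z$ taken from $x$ still gains at least $\delta/2$. Except with probability $O(\beta)$, the parameter $t$ belongs to all these sets $S_z$. Convexity then gives
$$G_i\ge\frac\delta2\sum_{z:\,i_z=i}\chi_z(x),\qquad i=1,2.$$
So (4) holds with $\delta/4$ in place of $\delta$.

*Assertion 3.* Take $\mathcal V,\nu,\gamma$ from Lem 9, and put $\mathcal K=\mathcal V\cap[-2,2]^{10}$. Let $v$ and $\psi$ correspond to a point of $\mathcal K$. For any $x$ within $4h$ of that point in the maximum norm,
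$$\|x-y\|_q^q-\|x+hv-y\|_q^q=qh\big(\psi(y)+O(h)\big).$$
Choose $h=c\gamma$ and put $\gamma_1=qh\gamma$. This decrease is always at least $-2\gamma_1$, and it is at least $6\gamma_1$ with probability at least $1-4\beta$.

Assign to each point of a grid of mesh $h$ the step $hv$ of a nearest point of $\mathcal K$ in the maximum norm. Interpolate with the weights $\chi_z$ to obtain a continuous field $W$. By convexity, the same two bounds hold for the step $W(x)$ at every $x$ within $2h$ of $\mathcal K$. The exceptional probability is now at most $2^{12}\beta$.

On $\mathbb R^{10L}$, use $L$ independent copies of $\nu$ and apply $W$ to each group of ten coordinates. Let $T_1$ be the orthogonal projection onto $\mathcal V^L$, so that $G_1\ge0$ always. Let $\bar x$ be the coordinatewise projection of $x$ onto the cube. Let $\varrho$ be the maximum-norm distance from $\bar x$ to $\mathcal V^L$. Define
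$$T_2(x)=\bar x+\theta(\varrho)W(\bar x),$$
where now $\theta$ decreases continuously from 1 for $\varrho\le h$ to 0 for $\varrho\ge2h$.

Passing from $x$ to $\bar x$ does not increase the distance to $y$, so $G_2\ge0$ if $\varrho\ge2h$. If $\varrho<2h$, the probability that more than half of the groups are exceptional is at most
$$2^L(2^{12}\beta)^{L/2}\le\beta^{L/4}.$$
Outside this event, the step $W(\bar x)$ decreases the $q$th power of the distance by at least $2L\gamma_1$. Hence $G_2\ge0$ by convexity.

It remains to find one large gain. Put $\mu=\|x-\bar x\|_\infty$. There are three cases, and (3) is used in each.

- If $\varrho\le h$, the full step is taken and $G_2\ge c\gamma_1$.
- If $\varrho>h$ and $\mu\le h/2$, then $x$ has bounded coordinates and lies at distance at least $h/2$ from $\mathcal V^L$. Pythagoras' theorem gives $G_1\ge ch^2/L$.
- If $\mu>h/2$, passing to $\bar x$ decreases the $q$th power of the distance by at least $\mu^q$. Since $\|x-y\|_q^{q-1}\le10L(\mu+2)^{q-1}$, we get $G_2\ge ch^q/L$.

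Thus (4) holds with $\delta=\beta^C/L$ and probability at least $1-\beta^{L/4}$. ∎

## 4. Concluding Remarks

The exponential bound in the dimension extends beyond the norms of Section 2. The proofs of Lemma 5 and of the first screen use only that $\phi_1,\phi_2$ are strictly convex and differentiable, and that $\Gamma_2$ is not a linear image of $\Gamma_1$. This covers two agents that use the same $p\ne2$ in different coordinate frames, related by a fixed rotation in each of $n$ planes. The angle may be anything other than a multiple of a right angle. Indeed, each $\Gamma_i$ fails to be a local diffeomorphism exactly on its own coordinate axes, which excludes a linear relation.

The Euclidean exception depends on the metrics being known. To see this, let $\hat y$ be uniform on $\{0,1\}^{n-1}$. Let agent 1 use the 2-norm, and let agent 2 use the Euclidean norm with weight $1+\hat y_j$ on coordinate $j<n$ and weight 1 on the last. The proof of the first screen applies with $Z_2(\xi,z)=(1+z)[(\xi-z)^2-(a_2-z)^2]$, $a_1=1/2$ and $a_2=2/3$. The quiet answers (5) still do not depend on $\hat y$. So exponentially many evaluations are needed when the weights are unknown.

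The results have two limitations. The upper bound in Theorem 2 counts evaluations and messages, not local arithmetic. The hard maps are paracontractions but are not required to be nonexpansive, so the lower bounds do not apply to that smaller class. It is open whether the bound $\varepsilon^{-\Theta(n)}$ of Theorem 3 holds for every incompatible pair, and in particular for exponents below 2. The smallest dimension in which a power of $1/\varepsilon$ is unavoidable is also unknown.
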